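# Posterior Concentration for Bayesian Forests When the Truth Is a Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian additive regression trees are known to recover Hölder continuous surfaces at nearly optimal rates. We consider the seemingly easier case in which the surface is itself a forest: a sum of $T_0$ trees with $K$ leaves each, bounded by one at the $n$ design points. Up to log factors, a squared error of $K/n$ is then attainable on every design. We show that Bayesian forests do not attain it. (a) With the customary Gaussian step heights, the worst-case squared error of the posterior is $K^{T_0-\lfloor T_0/2\rfloor/3}/n$, up to log factors, and no choice of the trees improves it. (b) Heavy tails restore the optimal rate for two trees. For three trees they do not, and neither does any other independent unimodal prior satisfying two mild conditions. The best exponent of $K$ for such priors tends to $2$ as $T_0$ grows. (c) A prior that couples the heights through the stretching matrix of the ensemble is near-optimal for every $T_0$ and every design.

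## 1. Sum-of-Trees Regression Setup

A prior built from sums of trees should be at its best when the data come from a sum of trees. We examine this expectation in the model

$$Y_i=f_0(x_i)+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad 1\le i\le n,$$

with fixed design points $\mathcal X=\{x_1,\dots,x_n\}$ in $[0,1]^p$, repetitions allowed. Let $\mathcal G(T_0,K)$ be the class of functions $f_0$ that agree on $\mathcal X$ with a sum of $T_0$ regression trees with at most $K$ leaves each, and that satisfy $\max_i|f_0(x_i)|\le1$.

Ročková and van der Pas [15] established near-minimax posterior concentration for variants of Bayesian CART and BART [4]. To describe how the trees of an ensemble overlap, they introduced the *stretching matrix*, which maps step heights to fitted values. They observed that their theory needs no restriction on its smallest singular value. Indeed, their approximating forests have moderate step heights by construction.

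The same feature underlies results for branching process priors [14], soft trees [10], anisotropic and piecewise smooth surfaces [8], and step functions whose complexity is measured by their number of cells [16, 18]. Work on forests as a function class controls the heights by assumption, through an $\ell_1$ norm [9] or a reproducing kernel norm [11].

When predictors are dependent, however, a bounded forest can consist of very large trees that cancel on the data. The posterior must then either pay for large heights or rebuild the function from more leaves. We ask how costly the better of these options can be. To our knowledge, this question has not been studied.

### 1.1 Our Contributions

The table gives the exponent $\gamma$ in the squared concentration rate $K^\gamma/n$, up to log factors, in the worst case over designs and over $\mathcal G(T_0,K)$. The minimax exponent is $1$, since the class contains all bounded histograms with $K$ bins.

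| Step heights | $T_0=1$ | $T_0=2$ | $T_0=3$ | General $T_0$ |
|---|---|---|---|---|
| Gaussian, as in [4, 15] | $1$ | $5/3$ | $8/3$ | $T_0-\lfloor T_0/2\rfloor/3$ |
| Best independent prior (Definition 5.1) | $1$ | $1$ | in $[4/3,2]$ | at most $2$, with limit $2$ |
| Stretching prior | $1$ | $1$ | $1$ | $1$ |

The first two rows are the main results. Their lower bounds account for every way in which the posterior might re-express $f_0$, with any number of trees. The last row applies a known device [6, 19] and shows that the loss is avoidable.

### 1.2 Notation

We identify a function with its vector of values at the design points, so that $\|f\|_2^2=n\|f\|_n^2=\sum_if(x_i)^2$. For a finitely supported signed measure $\nu$ on $\mathbb Z^d$, we write $\|\nu\|_1$ for its total variation norm and $\nu_V$ for its marginal on the coordinates in $V$. The point mass at $z$ is $\delta_z$.

The number $T_0$ is fixed, while $K$, $p$, $\mathcal X$ and $f_0$ may vary with $n$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on these varying quantities. Limits of posterior probabilities are in $P_{f_0}^n$-probability as $n\to\infty$.

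### 1.3 Outline

Section 2 describes the priors on partitions, and Section 3 studies cancellation between trees. Sections 4, 5 and 6 treat the three rows of the table. A discussion follows in Section 7. The remaining proofs occupy Sections 8 to 11.

## 2. Background

Trees split along coordinates at observed values. A tree is *valid* if each leaf contains a design point. Any axis-parallel tree can be made valid without changing its values on $\mathcal X$: delete the splits that send all observations of a node to one side, and move the other thresholds to observed values. We call this *pruning*.

An ensemble $\mathcal E$ is a list of $T$ valid trees with $K^1,\dots,K^T$ leaves, and $N(\mathcal E)=\sum_tK^t$. With leaves $\Omega_k^t$ and step heights $\mathcal B=(\beta_k^t)$, it defines the forest

$$f_{\mathcal E,\mathcal B}=\sum_{t=1}^T\sum_{k=1}^{K^t}\beta_k^t\,\mathbb I_{\Omega_k^t}.$$

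Listing the nodes in depth-first order shows that at most $(np+2)^{2N}$ ensembles have $N(\mathcal E)\le N$. We use two properties of the prior on ensembles:

$$\Pi(\mathcal E)\ge(np)^{-C_1N(\mathcal E)}\quad\text{whenever }T\le n,\tag{P1}$$

$$\Pi\big(N(\mathcal E)\ge N\big)\le C_2e^{-c_2N}\quad\text{for all }N.\tag{P2}$$

**Lemma 2.1.** *The prior on ensembles in Section 6 of [15] satisfies (P1) and (P2).*

*Proof.* Section 11.1.

The next lemma is a Gaussian version of the standard prior mass argument [7]. Using part (a) to obtain lower bounds follows Castillo [3].

**Lemma 2.2.** *Suppose that $D\to\infty$ and $\Pi(\|f-f_0\|_2^2\le D)\ge e^{-D}$.*

*(a) If $\Pi(Q)\le e^{-3D}$, then $\Pi(Q\mid Y)\to0$.*

*(b) Under (P2), $\Pi\big(\|f-f_0\|_2^2>CD\log(np)\mid Y\big)\to0$.*

*Proof.* Section 11.2.

## 3. On Cancellation Between Trees

### 3.1 The Stretching Matrix

The stretching matrix $A=A(\mathcal E)$ has one column for each leaf. It has one row for each *global cell*, that is, each cell of the common refinement of the trees that contains data. An entry is one if the cell lies in the leaf, and zero otherwise. Thus $A\mathcal B$ lists the values of the forest. We write $\lambda_{\min}(\mathcal E)$ for the smallest nonzero singular value of $A$.

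**Lemma 3.1.** *Let $N=N(\mathcal E)$. Put $\Gamma=N$ if $T\le2$ and $\Gamma=NT^{N/2}$ otherwise. Every $v$ in the column space of $A$ equals $A\mathcal B$ for some $\mathcal B$ with $\|\mathcal B\|_\infty\le\Gamma\|v\|_\infty$. In particular, $\lambda_{\min}(\mathcal E)\ge1/(\Gamma\sqrt N)$.*

*Proof.* The case $T=1$ is trivial. For $T=2$, the global cells are the edges of a bipartite graph on the leaves. In each connected component, add a constant to one tree and subtract it from the other, so that one height vanishes. The absolute height then grows by at most $\|v\|_\infty$ along each edge.

In general, solve the system on a nonsingular square submatrix of maximal size. Its determinant is a nonzero integer. Its rows have norm at most $\sqrt T$, so its cofactors are at most $T^{N/2}$ in absolute value, by Hadamard's inequality. ∎

### 3.2 Hidden Sums

The gap between two and three trees in Lemma 3.1 is real. It is a finite form of an observation of Simons [17]: the expectation of a sum of two random variables is determined by their marginal laws, but that of a sum of three is not.

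**Definition 3.1.** A finitely supported signed measure $\nu$ on $\mathbb Z^d$ is *$(q,\eta)$-hidden* if it has total mass one, is supported on $\{z:\sum_kz_k=1\}$, and satisfies $\|\nu_V-\delta_0\|_1\le\eta$ whenever $|V|\le q$.

Under such a measure the coordinates sum to one, although any $q$ of them appear to be zero. Our three-coordinate construction is a signed variant of the doubling example of Puccetti, Rigo, Wang and Wang [13, Example 2.6]. We extend it by the recursion that Hirt and Maurer [5] used for multiparty computation. For the duality between secret sharing and approximation by functions of few variables, see [2].

**Lemma 3.2.** *Let $L\ge2$ be an integer. The constants below do not depend on $L$.*

*(a) If $0\le q<d/2$, there is a $(q,C2^{-L})$-hidden measure on $\mathbb Z^d$ with $\|\nu\|_1\le C$ and at most $L^C$ atoms.*

*(b) For every $q\ge1$ there is a dimension $d_q>q$, with $d_1=3$, and a $(q,C2^{-L})$-hidden measure on $\mathbb Z^{d_q}$ with $\|\nu\|_1\le C$ whose coordinates take at most $CL$ values.*

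*Proof.* On $\mathbb Z^3$ define

$$\Delta_u=\delta_{(1-u,-u,2u)}+\delta_{(1-u,0,u)}-\delta_{(1,-u,u)}-\delta_{(1-2u,0,2u)},$$

$$\tau=\delta_{(1,0,0)}+\sum_{l=0}^{L-1}2^{-l-1}\Delta_{2^l}.$$

All atoms have coordinate sum one, $\tau$ has mass one, and $\|\tau\|_1\le5$. The second and third marginals of $\Delta_u$ vanish, and its first marginal is $2\delta_{1-u}-\delta_1-\delta_{1-2u}$. By telescoping, the marginals of $\tau$ are

$$\delta_0+2^{-L}(\delta_1-\delta_{1-2^L}),\qquad\delta_0,\qquad\delta_0.\tag{3.1}$$

(a) Let $\mathcal V$ be a family of sets of at most $q$ coordinates. We construct a measure with the required marginals on all $V\in\mathcal V$, by induction on $|\mathcal V|$. If $|\mathcal V|\le2$, some coordinate belongs to no member of $\mathcal V$. Take the point mass at the corresponding unit vector.

Otherwise, pick distinct $V_1,V_2,V_3\in\mathcal V$ and let $\nu^{(l)}$ be the measure for $\mathcal V\setminus\{V_l\}$. Let $\nu$ be the image of $\tau\otimes\nu^{(1)}\otimes\nu^{(2)}\otimes\nu^{(3)}$ under

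$$(y,z^{(1)},z^{(2)},z^{(3)})\mapsto y_1z^{(1)}+y_2z^{(2)}+y_3z^{(3)}.$$

It has mass one, and its atoms have coordinate sum one.

Each $V\in\mathcal V$ belongs to at least two of the three subfamilies, say the second and third. Replacing $\nu_V^{(2)}$ and $\nu_V^{(3)}$ by $\delta_0$ changes $\nu_V$ by $O(2^{-L})$ in norm. The result depends on $\tau$ only through the marginal of $y_1$. Replacing that marginal by $\delta_0$ costs another $O(2^{-L})$ and leaves $\delta_0$. The recursion has a bounded number of steps, which gives the bounds on the norm and on the number of atoms.

(b) For $q=1$, take $\tau$. Otherwise apply (a) with $d=2q+1$. By the recursion, there is a constant $C_0$ such that every coordinate value is a sum of $C_0$ elements of $\{0\}\cup\{\pm2^l:0\le l\le C_0L\}$. Fix one such decomposition for each value, decomposing $0$ into zeros, and replace each coordinate by its $C_0$ summands. Any $q$ new coordinates are functions of at most $q$ old ones, so the image measure is again hidden. ∎

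**Remark 3.1.** (Three trees can be exponentially ill-conditioned.) Take the atoms of $\tau$ and the origin as the design, rescaled to $[0,1]^3$. Let tree $k$ separate all values of coordinate $k$, so that $N\le3L+5$. The indicator of the origin, $v=1-z_1-z_2-z_3$, is a unit vector in the column space of $A$.

For $\omega=\delta_0-\tau$ we have $\omega'v=1$, while (3.1) gives $\|A'\omega\|_2=2^{1/2-L}$. Every solution of $A\mathcal B=v$ therefore has norm at least $2^{L-1/2}$, and $\lambda_{\min}(\mathcal E)\lesssim2^{-N/3}$. For the conditioning of unrestricted binary matrices, see Alon and Vu [1].

### 3.3 Trading Heights for Leaves

The posterior is not tied to the ensemble that defines $f_0$. The next lemma rewrites any bounded forest as three trees with moderate heights. Put

$$\gamma=\gamma(T_0)=T_0-\tfrac13\lfloor T_0/2\rfloor .$$

**Lemma 3.3.** *On any design, every $f_0\in\mathcal G(T_0,K)$ agrees with a forest $f_{\mathcal E,\mathcal B}$ of three valid trees such that $N(\mathcal E)\le5K^\gamma$ and $\|\mathcal B\|_2^2\le53K^\gamma$.*

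*Proof.* Let $r=\lfloor T_0/2\rfloor$. By grafting trees onto one another, write $f_0=a+b$ on $\mathcal X$, where $a$ and $b$ are single trees with at most $K_1=K^r$ and $K_2=K^{T_0-r}$ leaves.

Put $H=K_1^{1/3}$. For an integer $s$, call $[s,s+1)$ *crowded* if it contains the heights of more than $K_1/H$ leaves of $a$. There are at most $H$ crowded intervals. Let $G$ be the union of the corresponding intervals $[s-2,s+3]$, and let $\varphi(y)=\int_0^y\mathbb I_G$. Then $|\varphi|\le5H$, and on $\mathcal X$

$$f_0=\varphi(a)-\varphi(-b)+g,\qquad g=\int_{-b}^{a}\mathbb I_{G^c},\qquad|g|\le|a+b|\le1 .$$

The first two terms are trees on the partitions of $a$ and $b$.

Consider a leaf $\Omega$ of $b$ with height $-y$. On $\Omega\cap\mathcal X$ we have $a\in[y-1,y+1]$. If this interval meets a crowded interval, it is contained in $G$, and $g=0$ on $\Omega\cap\mathcal X$. Otherwise, the points of $\Omega\cap\mathcal X$ lie in at most $3K_1/H$ leaves of $a$.

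Graft $a$ below each leaf of the second kind and prune. This represents $g$ by one tree with at most $3K_1K_2/H=3K^\gamma$ leaves. Prune the first two trees as well. The total number of leaves is at most $K_1+K_2+3K^\gamma$, and the squared heights sum to at most $25H^2(K_1+K_2)+3K^\gamma$. Since $K_1\le K_2$ and $H^2K_2=K^\gamma$, both claims follow. ∎

## 4. Forests with Gaussian Step Heights

The prior of [15], which follows the scaling recommended in [4], is

$$\beta_k^t\mid\mathcal E\ \overset{iid}{\sim}\ \mathcal N(0,1/T).\tag{L1}$$

Our first theorem shows that the exponent in Lemma 3.3 is exactly what this prior pays.

**Theorem 4.1.** *Assume (L1), and let $\gamma=T_0-\lfloor T_0/2\rfloor/3$.*

*(a) Under (P1) and (P2), for all designs and all $f_0\in\mathcal G(T_0,K)$,*

$$\Pi\Big(\|f-f_0\|_n^2>C\,\frac{K^\gamma\log^2(np)}n\ \Big|\ Y\Big)\to0 .$$

*(b) Let $T_0\ge2$, $p\ge T_0$, $K\to\infty$ and $n\ge K^\gamma$. There are designs and functions $f_0\in\mathcal G(T_0,K)$ for which*

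$$\sup_{\mathcal E}\ \Pi\Big(\|f-f_0\|_n^2\le\frac{K^\gamma}{n\log^CK}\ \Big|\ Y,\mathcal E\Big)\to0 .$$

*The supremum is over all ensembles, with any number of trees.*

*Proof.* Sections 8 and 9.

The posterior is a mixture of the conditional posteriors in (b). The lower bound therefore holds for every prior on partitions, including the original BART prior. It also holds if the trees are chosen after seeing $Y$ and $f_0$.

**Corollary 4.1.** (Bayesian forests can fail to learn three trees.) *Let $p\ge3$ and $K=\lfloor n^{3/8}\rfloor$. For some designs and some $f_0\in\mathcal G(3,K)$, every posterior based on (L1) satisfies $\Pi(\|f-f_0\|_n\le\log^{-C}n\mid Y)\to0$.*

*Proof.* Apply Theorem 4.1(b) with $\gamma(3)=8/3$. ∎

On the same problem, the prior of Section 6 concentrates at the rate $n^{-5/16}\log(np)$.

**Remark 4.1.** Part (a) also holds for a fixed number $T\ge3$ of trees, provided (P1) holds for ensembles of that size. One pads the forest of Lemma 3.3 with constant trees. In part (b), each true tree splits on a single variable, so the difficulty already arises in additive regression.

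## 5. Forests with Independent Step Heights

Since large heights cause the loss, a natural remedy is to use heavier tails:

$$\beta_k^t\mid\mathcal E\ \overset{iid}{\sim}\ \mathrm{Cauchy}(0,1).\tag{L2}$$

**Theorem 5.1.** *Under (P1), (P2) and (L2), the conclusion of Theorem 4.1(a) holds with $\gamma$ replaced by $1$ if $T_0\le2$, and by $2$ for every $T_0$.*

*Proof.* Section 8.

For two trees this is optimal up to log factors. For three or more, one might try other tails, or priors on global and local scales. The following class contains the usual proposals.

**Definition 5.1.** A forest prior has *independent unimodal heights* if, given $\mathcal E$ and an arbitrary hyperparameter $\vartheta$, the heights are independent, with densities that are nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Additional atoms at zero are allowed. We also require (P2) and

$$\Pi\big(\|f\|_n\le n^{-1/2}\big)\ge(np)^{-C_3}.\tag{5.1}$$

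The densities may differ between leaves and may depend on $n$, $\mathcal X$, $\mathcal E$ and $\vartheta$. Condition (5.1) asks that the prior not neglect the zero function. Under (P1), it holds if the height of a single unsplit tree has a marginal density that is uniformly bounded below near zero.

**Theorem 5.2.** *Fix $q\ge1$ and $T_0\ge d_q$, with $d_q$ from Lemma 3.2. Let $p\ge T_0$, $K\to\infty$, $n\ge K^{T_0}$ and $\log(np)\le K$. There are designs such that, for every prior with independent unimodal heights, some $f_0\in\mathcal G(T_0,K)$ satisfies*

$$\Pi\Big(\|f-f_0\|_n^2\le c\,\frac{K^{2-2/(q+2)}}{n\log K}\ \Big|\ Y\Big)\to0 .$$

*Proof.* Section 10.

Taking $q=1$ gives the exponent $4/3$ for three trees. Letting $q$ grow shows that the exponent $2$ in Theorem 5.1 is the best that such priors can guarantee for all $T_0$.

## 6. Forests with the Stretching Prior

Let $\mathbf W$ be the diagonal matrix of the proportions of observations in the global cells, and let $\dagger$ denote the pseudoinverse. The *stretching prior* is

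$$\mathcal B\mid\mathcal E\ \sim\ \mathcal N\big(0,(A'\mathbf WA)^\dagger\big).\tag{L3}$$

This is Zellner's prior [19] with $g=n$. The principle of placing the prior on fitted values, to obtain rates free of design conditions, appears in Gao, van der Vaart and Zhou [6].

**Theorem 6.1.** *Assume (P1), (P2) and (L3). For any design and any $f_0$ with $\|f_0\|_n\le1$, we have $\Pi(\|f-f_0\|_n>C\varepsilon_n\mid Y)\to0$, where*

$$\varepsilon_n^2=\log(np)\min_{\mathcal E:\,T\le n}\ \min_{\mathcal B}\Big\{\|f_{\mathcal E,\mathcal B}-f_0\|_n^2+\frac{N(\mathcal E)\log(np)}n\Big\}.$$

*In particular, $\varepsilon_n^2\le T_0K\log^2(np)/n$ on $\mathcal G(T_0,K)$.*

*Proof.* Section 8.

### 6.1 Implementation Considerations

Let $\widehat Y_{\mathcal E}$ be the least squares fit on $\mathcal E$. Under (L3), the marginal likelihood of $\mathcal E$ is proportional to

$$(1+n)^{-\operatorname{rank}(A)/2}\exp\Big(\frac{n}{2(n+1)}\|\widehat Y_{\mathcal E}\|_2^2\Big).$$

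Metropolis–Hastings moves on ensembles are therefore available. Each requires a joint update of the fit, which is more expensive than backfitting. We make no claim about mixing.

## 7. Discussion

The conditioning of the stretching matrix can be ignored for the Hölder targets of [15], but it governs how well a Bayesian forest learns a forest. Two trees can be only polynomially ill-conditioned, which heavy tails absorb. Three can be exponentially ill-conditioned, which no prior in Definition 5.1 absorbs.

Our lower bounds are worst-case statements. They use strongly dependent predictors, and the true forest is very large in regions without data. We have not optimized the log factors. We have also not determined the best exponent for independent heights at a fixed $T_0\ge3$, or the Gaussian exponent when $p<T_0$.

## 8. Proofs of Theorems 4.1(a), 5.1 and 6.1

In each case we find a value of $D$ for Lemma 2.2(b).

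**Theorem 4.1(a).** Take $(\mathcal E,\mathcal B^*)$ from Lemma 3.3 and write $N=N(\mathcal E)$. On the cube $\|\mathcal B-\mathcal B^*\|_\infty\le1/(3\sqrt n)$ we have $\|f_{\mathcal E,\mathcal B}-f_0\|_2\le1$. Under (L1), this cube has mass at least $(c/\sqrt n)^N\exp(-3\|\mathcal B^*\|_2^2)$. With (P1), we may take $D=CK^\gamma\log(np)$.

**Theorem 5.1.** Prune the true ensemble, so that $N\le T_0\min(K,n)$. By Lemma 3.1, it represents $f_0$ with $\|\mathcal B^*\|_\infty\le\Gamma$. The cube of half-width $1/(T_0\sqrt n)$ around $\mathcal B^*$ has Cauchy mass at least $(c/(\sqrt n\,\Gamma^2))^N$. We may thus take $D=CN(\log\Gamma+\log(np))$. This is $O(K\log(np))$ if $T_0\le2$, and $O(K^2\log(np))$ in general.

**Theorem 6.1.** Let $\mathcal E$ and $f^*$ attain the minimum. Then $f^*$ is a projection of $f_0$, so $\|f^*\|_n\le1$. Let $r=\operatorname{rank}(A)\le\min(N(\mathcal E),n)$. Under (L3), the covariance of $\mathbf W^{1/2}A\mathcal B$ is an orthogonal projection of rank $r$. Hence the coordinates of $f$ in a $\|\cdot\|_n$-orthonormal basis of the span of the leaves are iid standard normal.

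In these coordinates, the cube of half-width $1/n$ around $f^*$ has mass at least $(c/n)^r$, and $\|f-f^*\|_2\le1$ on it. We may take $D=C\{\|f^*-f_0\|_2^2+N(\mathcal E)\log(np)\}$. ∎

## 9. Proof of Theorem 4.1(b)

We construct a weight vector $w$ that correlates with $f_0$ but has a small sum over every box. The true forest computes a linear form modulo a prime, and a hidden measure removes the carry.

Write $d=T_0$, $r=\lfloor d/2\rfloor$, $q=d-r-1<d/2$ and $\ell=\log K$. A large constant $b$ will be fixed at the end. Exponents denoted by $C$ do not depend on $b$, and all statements are for large $K$.

### 9.1 The Design

Take $\nu$ from Lemma 3.2(a) with $L=\lceil d\log_2K\rceil$. For integers $|\kappa|\le d$, let $\nu^\kappa$ be its image under $z\mapsto\kappa z$. This measure has mass one and bounded norm, and it is supported on $\{\sum_kz_k=\kappa\}$. Its marginals on at most $q$ coordinates are within $CK^{-d}$ of $\delta_0$.

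Let $\mathcal Z$ be the set of coordinate values of all these measures, so that $|\mathcal Z|\le\ell^C$. Choose a prime $P\in[K^{r/3}\ell^b,\,2K^{r/3}\ell^b]$ and set

$$m=\Big\lfloor\frac K{2|\mathcal Z|}\Big\rfloor,\qquad Z=\frac{m^d}P,\qquad\text{so that}\quad K^\gamma\ell^{-b-C}\le Z\le K^\gamma\ell^{-b}.$$

Put $\psi(a)=\max(1-|a|/P,0)$. Given $g\in\mathbb Z^d$, nonempty finite integer intervals $J_1,\dots,J_d$ and $W\subseteq\{1,\dots,d\}$, write $J=\prod_kJ_k$ and $J_W=\prod_{k\in W}J_k$. Define

$$S_W(y)=\sum_{j\in J_W}\ \sum_{\substack{a\in\mathbb Z^W:\ \sum_ka_k=y\\ a_k\equiv g_kj_k\ \text{for all }k\in W}}\ \prod_{k\in W}\psi(a_k).$$

All congruences are modulo $P$.

**Lemma 9.1.** *There is a $g$ such that, for all $J$ and $W$ and all integers $s,y$,*

$$\Big|\#\{j\in J:g\cdot j\equiv s\}-\frac{|J|}P\Big|\lesssim\log^dP,\tag{9.1}$$

$$|S_W(y+1)-S_W(y)|\lesssim\Big(1+\frac{|J_W|}{P^2}\Big)\log^{d+1}P.\tag{9.2}$$

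*Proof.* Section 11.3.

Fix such a $g$. On each of the first $d$ axes, mark increasing positions labelled in lexicographic order by the triples $(j,\sigma,z)\in\{1,\dots,m\}\times\{0,1\}\times\mathcal Z$. There are at most $K$ positions. Those sharing a value of $j$ form a *run*. The other covariates are held constant. On axis $k$, give the position $(j,\sigma,z)$ the height

$$a_k-Pz,\qquad\text{where }a_k=a_k(j,\sigma)=(g_kj\bmod P)-\sigma P .$$

The sum of the $d$ heights is a forest $f_0$ of $d$ trees with at most $K$ leaves each. The two values $a_k(j,0)$ and $a_k(j,1)$ include every $a\equiv g_kj$ with $\psi(a)>0$, and their $\psi$-values sum to one.

Keep a point of the $d$-dimensional grid if, for some integer $\kappa$ and some $s\in\{0,1\}$,

$$\sum_ka_k=\kappa P+s\qquad\text{and}\qquad z\in\operatorname{supp}\nu^\kappa .$$

The first equation determines $\kappa$ and $s$ and forces $|\kappa|\le d$. At a kept point, $f_0=s$. Place one observation there, with weight

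$$w=(2s-1)\,\nu^\kappa(\{z\})\prod_k\psi(a_k).$$

By (9.1), each $s\in\{0,1\}$ is the residue of $g\cdot j$ for $Z(1+o(1))$ vectors $j$. For each such $j$, the weights sum to $2s-1$ and have bounded absolute sum. Writing $n_0$ for the number of kept points, we obtain

$$n_0\le\ell^CZ,\qquad w'f_0=Z(1+o(1)),\qquad\|w\|_2^2\lesssim Z.\tag{9.3}$$

For large $b$ we have $n_0\le K^\gamma\le n$. Put the remaining observations at one kept point with $s=0$, and give them weight zero. Then $f_0\in\mathcal G(T_0,K)$ and $\|f_0\|_2^2\le n_0$.

### 9.2 Sums over Boxes

For a box $\Omega$, let $w(\Omega)$ be its total weight and $|\Omega|$ its number of grid points, kept or not. We claim that

$$w(\Omega)^2\le\ell^C\big(1+K^r|\Omega|/P^4\big).\tag{9.4}$$

Each side of $\Omega$ consists of at most two partial runs and one interval of complete runs. This splits $\Omega$ into at most $3^d$ product pieces. Fix one piece. Let $V$ be the set of axes on which it is a partial run, let $W$ be the complement of $V$, and let $J_k$ index the runs it meets on axis $k$.

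Fix also $(\sigma_k)_{k\in V}$, for which there are at most $2^d$ choices, and put $y=\sum_{k\in V}a_k$. The piece now restricts $z$ to an event $E$ that depends only on $z_V$. The corresponding weight is

$$\prod_{k\in V}\psi(a_k)\sum_{|\kappa|\le d}\nu^\kappa(E)\,\big[S_W(\kappa P+1-y)-S_W(\kappa P-y)\big].\tag{9.5}$$

Suppose that $|V|>q$. Then $|W|\le r$, so $|J_W|\le\min(K^r,|\Omega|)$. By (9.2), the square of (9.5) is at most $\ell^C(1+K^r|\Omega|/P^4)$.

Suppose that $|V|\le q$. Then $\nu^\kappa(E)=\delta_0(E)+O(K^{-d})$ for every $\kappa$. Moreover, for $s\in\{0,1\}$,

$$\sum_{|\kappa|\le d}S_W(\kappa P+s-y)=\#\{j\in J:g\cdot j\equiv s\}\le K^d .$$

The error terms therefore contribute $O(1)$ to (9.5). By (9.1), the main term is $O(\ell^d)$. This proves (9.4).

### 9.3 The Posterior Given the Trees

Fix any ensemble and let $\bar K=N(\mathcal E)/T$. The prior covariance of $f$ is $\Sigma=T^{-1}\sum_t\Sigma_t$, where $\Sigma_t=\sum_k\mathbb I_{\Omega_k^t}\mathbb I_{\Omega_k^t}'$. The posterior is $\mathcal N(\Psi Y,\Psi)$, with $\Psi=\Sigma(I+\Sigma)^{-1}$.

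*Large trees: $\bar K>Z\ell^{-b}$.* The nonzero eigenvalues of $\Sigma_t$ are the numbers of observations in its $K^t$ leaves, each at least one. The map $\Sigma\mapsto\operatorname{tr}\Sigma(I+\Sigma)^{-1}$ is concave, so $\operatorname{tr}\Psi\ge\bar K/2$.

The posterior mean $\mu$ of $\|f-f_0\|_2^2$ is thus at least $\bar K/2$. Its posterior variance is at most $4\mu$, because $0\preceq\Psi\preceq I$. By Chebyshev's inequality, for every $Y$,

$$\Pi\big(\|f-f_0\|_2^2\le Z\ell^{-b}/4\mid Y,\mathcal E\big)\le16/\mu\le32\ell^b/Z\to0 .$$

*Small trees: $\bar K\le Z\ell^{-b}$.* The leaves of each tree partition a grid of at most $K^d$ points. By (9.4) and $P^3\ge K^r\ell^{3b}$,

$$w'\Sigma w=\frac1T\sum_{t,k}w(\Omega_k^t)^2\le\ell^C\Big(\bar K+\frac{K^{d+r}}{P^4}\Big)\le\ell^{C-b}Z .$$

Let $\bar Y$ be the projection of $Y$ onto the $n_0$-dimensional space of vectors that are constant over repeated design points. Then $\Psi Y=\Psi\bar Y$. The event $\|\bar Y\|_2^2\le6n_0$ does not involve $\mathcal E$ and has probability tending to one.

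The operator norm of $\Sigma^{1/2}(I+\Sigma)^{-1}$ is at most $1/2$. On this event, therefore,

$$\mathbb E\big[(w'f)^2\mid Y,\mathcal E\big]=(w'\Psi\bar Y)^2+w'\Psi w\le\big(\tfrac32n_0+1\big)w'\Sigma w\le\ell^{C-b}Z^2 .$$

Fix $b$ larger than this last $C$. Then $|w'f|\le Z/2$ with conditional posterior probability tending to one, uniformly in $\mathcal E$. For such $f$, (9.3) gives

$$\|f-f_0\|_2^2\ge\frac{(w'f_0-w'f)^2}{\|w\|_2^2}\gtrsim Z .$$

In both cases the set $\{\|f-f_0\|_2^2\le Z\ell^{-b}/4\}$ has uniformly vanishing posterior mass. Since $Z\ge K^\gamma\ell^{-b-C}$, the proof is complete. ∎

## 10. Proof of Theorem 5.2

We show that a forest close to $f_0$ has either many leaves, or many linearly independent leaves with exponentially large heights. Both events have small prior mass.

### 10.1 The Design

Let $d=d_q$ and take $\nu$ from Lemma 3.2(b). Its coordinates lie in a set $\mathcal Z\ni0$ with $|\mathcal Z|\le C_0L$. Choose $L$ maximal subject to $C_0L^{1+2/q}\le K$, and put

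$$m=\lfloor L^{2/q}\rfloor,\qquad M=m^{q+1}\asymp mL^2\asymp K^{2-2/(q+2)},\qquad D=\frac{c_*M}{\log L}.$$

The constant $c_*\le1$ is chosen below.

Label at most $K$ increasing positions on each of the first $d$ axes by $(j,z)\in\{1,\dots,m\}\times\mathcal Z$, in lexicographic order. Hold the other covariates constant. Runs are defined as before. Each $j\in\{1,\dots,m\}^d$ determines a *block*, the product of the corresponding runs. In every block, place one observation at each $z\in\operatorname{supp}\nu\cup\{0\}$. Set

$$f_0=\rho\Big(1-\sum_kz_k\Big),\qquad\rho^2=\frac D{2m^d}.$$

On the design, $f_0=\rho\,\mathbb I(z=0)$. For large $L$ we have $L^{-C}\le\rho\le1$, with $C$ independent of $c_*$. Put the remaining observations at one design point where $f_0=0$, and regard them as belonging to no block. Then $f_0\in\mathcal G(T_0,K)$ and $\|f_0\|_2^2=D/2$.

Since $\log(np)\le K=o(D)$, condition (5.1) gives the hypothesis of Lemma 2.2. It remains to prove that $\Pi(Q)\le e^{-3D}$, where $Q=\{\|f-f_0\|_2^2\le c_0D\}$ and $c_0$ is a small constant.

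### 10.2 Many Heights Must Be Large

Let $\omega_j$ be the vector that carries the weights $\delta_0-\nu$ on block $j$ and vanishes elsewhere. Then $\omega_j'f_0=\rho$ and $\|\omega_j\|_2\le C$.

A leaf *cuts* block $j$ in direction $k$ if its $k$th side contains part, but not all, of run $j_k$. Each side cuts at most two runs. Call a block *plain* if no leaf cuts it in more than $q$ directions. On a plain block, each leaf indicator depends on at most $q$ coordinates of $z$. Hence

$$|\omega_j'\mathbb I_\Omega|\le C2^{-L}\quad\text{for every leaf }\Omega.\tag{10.1}$$

Consider $f\in Q$ with $N\le c_1M$ leaves. At most $N\binom d{q+1}2^{q+1}m^{d-q-1}$ blocks are not plain. For small $c_1$, this is at most a quarter of all blocks.

By the definition of $Q$, the sum of squared errors exceeds $8c_0\rho^2$ on at most a quarter of the blocks. For small $c_0$, every other block satisfies

$$\omega_j'f\ge\rho/2,\qquad|f|\le2\text{ at its observations}.\tag{10.2}$$

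Thus at least half of the blocks are *good*, meaning that they are plain and satisfy (10.2).

Call a leaf *large* if its height has absolute value at least $2^{L/2}$, and let $\tilde f$ be the part of $f$ contributed by large leaves. On a good block, (10.1) and (10.2) imply, for large $L$,

$$\omega_j'\tilde f\ge\rho/2-CN2^{-L/2}\ge\rho/4,\qquad|\tilde f|\le2+N2^{L/2}.$$

Let $r_j$ be the rank of the indicators of the large leaves, restricted to the observations of this block. By Cramer's rule, $\tilde f$ is there a combination of $r_j$ of these indicators, with coefficients at most $r_j!\,(2+N2^{L/2})$ in absolute value. Applying (10.1) again gives

$$\rho/4\le r_j\cdot r_j!\,(2+N2^{L/2})\,C2^{-L}.$$

Since $N$ and $1/\rho$ are at most polynomial in $L$, we conclude that $r_j\gtrsim L/\log L$.

The blocks split into cyclic diagonals $\{j+s(1,\dots,1)\bmod m:0\le s<m\}$. Some diagonal contains at least $m/2$ good blocks. Its blocks use distinct runs on every axis, so each leaf cuts at most $2d$ of them.

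Choose large leaves whose indicators form a basis, over the whole design, for the span of all large leaves. On each good block of the diagonal, at least $r_j-1$ of these indicators are nonconstant, so the corresponding leaves cut that block. Double counting shows that the basis has at least

$$R=\lceil c\,mL/\log L\rceil$$

elements, where $c$ does not depend on $c_*$.

### 10.3 The Prior Mass

Condition on $\vartheta$ and on an ensemble with $N\le c_1M$ leaves. Fix $R$ leaves with linearly independent indicators, and condition on all other heights. There are $R$ observations at which these indicators form a nonsingular integer matrix. Its determinant has absolute value at least one. The event $Q$ therefore confines the $R$ heights to a set of volume at most $(2\sqrt D)^R$.

A density that is unimodal at zero is at most $1/|\beta|$ at $\beta$. Where all $R$ leaves are large, their joint density is thus at most $2^{-RL/2}$. By Section 10.2 and a union bound over the choice of leaves,

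$$\Pi(Q\mid\mathcal E,\vartheta)\le\big(2N\sqrt D\,2^{-L/2}\big)^R\le2^{-RL/4}$$

for large $L$. With (P2) and $RL\gtrsim M/\log L$, we obtain

$$\Pi(Q)\le C_2e^{-c_1c_2M}+2^{-RL/4}\le e^{-3D}$$

when $c_*$ is small enough. Lemma 2.2(a) completes the proof. ∎

## 11. Proofs of Auxiliary Results

### 11.1 Proof of Lemma 2.1

The prior draws $T$ with probability proportional to $e^{-C_TT}$. Each tree draws a number $q^t\in\{0,\dots,p\}$ with probability proportional to $(cp^a)^{-q^t}$, where $a>2$, and a uniform set of $q^t$ splitting variables. It draws its size $K^t$ from the Poisson$(\lambda/T)$ law conditioned to be positive. The ensemble is uniform among those with these variables and sizes.

We discard draws for which no ensemble exists. This multiplies probabilities by a bounded factor, since a single unsplit tree is drawn with probability bounded below.

For an ensemble with $T\le n$, we have $q^t<K^t\le n$. The variable set and size of tree $t$ therefore have probability at least $(np)^{-CK^t}$. Since $T\le N(\mathcal E)$, the count of ensembles in Section 2 gives (P1).

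For $u>0$, the monotonicity of $(1-e^{-x})/x$ yields

$$\mathbb E\big[e^{uK^t}\mid T\big]=\frac{e^{e^u\lambda/T}-1}{e^{\lambda/T}-1}\le e^{u+(e^u-1)\lambda/T}.$$

Hence $\mathbb Ee^{uN(\mathcal E)}$ is bounded for fixed $u<C_T$, which gives (P2). ∎

### 11.2 Proof of Lemma 2.2

With $h=f-f_0$, the likelihood ratio is $\Lambda(f)=\exp(\varepsilon'h-\|h\|_2^2/2)$. Let $\bar h$ be the prior mean of $h$ given $\|h\|_2^2\le D$. Jensen's inequality gives $\int\Lambda\,d\Pi\ge e^{-D}\exp(\varepsilon'\bar h-D/2)$. This is at least $e^{-2D}$ with probability at least $1-4/D$. Since $\int_Q\Lambda\,d\Pi$ has expectation $\Pi(Q)$, part (a) follows.

By (a) and (P2), the posterior concentrates on $N(\mathcal E)\le CD$. For each such ensemble, $h$ lies in a fixed subspace of dimension at most $CD+1$. There are at most $(np+2)^{2CD}$ such subspaces. Let $\xi$ be the largest norm of the projection of $\varepsilon$ onto one of them. Gaussian concentration and a union bound give $\xi^2\lesssim D\log(np)$ with probability tending to one.

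If $\|h\|_2\ge4\xi$, then $\Lambda(f)\le\exp(-\|h\|_2^2/4)$. Comparing with the denominator proves (b). ∎

### 11.3 Proof of Lemma 9.1

We average over $g$, as in the classical construction of good lattice points [12]. Let the $g_k$ be independent and uniform on $\{1,\dots,P-1\}$. Write $\chi(\theta)=e^{2\pi\mathrm i\theta}$ and $u(x)=1/(2\operatorname{dist}(x/P,\mathbb Z))$. For $1\le h<P$,

$$\Big|\sum_{j\in J_k}\chi(hg_kj/P)\Big|\le u(hg_k),\qquad\mathbb E\,u(hg_k)\lesssim\log P .$$

By Fourier inversion modulo $P$, the left side of (9.1) is at most

$$I_0=P^{-1}\sum_{h=1}^{P-1}\prod_ku(hg_k),\qquad\text{and}\qquad\mathbb EI_0\lesssim\log^dP.$$

For (9.2), use the normalized Fejér kernel

$$F(\theta)=P^{-1}\sum_a\psi(a)\chi(a\theta)=\Big(\frac{\sin\pi P\theta}{P\sin\pi\theta}\Big)^2\in[0,1].$$

For each residue $x$,

$$\sum_{a\equiv x}\psi(a)\chi(a\theta)=\sum_{h=0}^{P-1}F(\theta-h/P)\,\chi(hx/P).$$

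Taking $x=0$ shows that $\sum_hF(\theta-h/P)=1$. The variables $U_k(\theta)=\sum_{h=1}^{P-1}F(\theta-h/P)\,u(hg_k)$ therefore have mean $O(\log P)$, and they are independent across $k$. Taking $x=g_kj$ and summing over $j\in J_k$ gives a quantity of modulus at most $|J_k|F(\theta)+U_k(\theta)$.

Fourier inversion on $\mathbb Z$ now yields

$$
\begin{aligned}
|S_W(y+1)-S_W(y)|&\le\int_{-1/2}^{1/2}2\pi|\theta|\prod_{k\in W}\big(|J_k|F+U_k\big)\,d\theta\\
&\le\int_{-1/2}^{1/2}2\pi|\theta|\,\big(1+|J_W|F\big)\prod_{k=1}^d(1+U_k)\,d\theta=I_1+|J_W|\,I_2,
\end{aligned}
$$

where $I_1$ and $I_2$ depend only on $g$. We have $\mathbb EI_1\lesssim\log^dP$. Since $F(\theta)\le\min\{1,(2P\theta)^{-2}\}$ on this interval, also $\mathbb EI_2\lesssim P^{-2}\log^{d+1}P$. By Markov's inequality, some $g$ makes each of $I_0,I_1,I_2$ at most four times its mean. ∎
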